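# How Many Particles Does Planning in Partially Observed Linear Dynamical Systems Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filtering lets a controller act on a hidden state when the noise is not Gaussian. Du et al. (2021) showed that about $1/(\epsilon^2p)$ particles keep the reward within $\epsilon$ of planning with exact inference, where $p$ is the likelihood of the observations. They asked for the optimal complexity over all methods. This paper answers the question for planners that may sample and evaluate the noise laws in any adaptive way.

For discrete noise and every fixed system with rational sensor matrices, the optimal number of queries is
$$\Theta\Big(\min\big\{(\epsilon^2p)^{-1/\kappa},\ (\epsilon p)^{-2/(2\kappa-1)}\big\}\Big),$$
where $\kappa$ is a Brascamp–Lieb exponent of the sensors. In particular, an injective observation matrix reduces $1/(\epsilon^2p)$ to its square root. When the observation noise has a density, the exponent of $1/p$ cannot be improved, even for a scalar, stable, time-invariant system.

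## 1 Introduction

A controller that sees its plant through noisy sensors has to act on an estimate of the state. Outside the Gaussian case, this estimate usually comes from a particle filter, which simulates many noise histories and weights them by their fit to the data. The method needs little from the model beyond the ability to draw noise values and compute their probabilities.

Du et al. (2021) bounded the cost of this approach in partially observed linear dynamical systems. Up to logarithms and factors that describe the dynamics, $1/(\epsilon^2p)$ particles suffice to match the reward of exact inference within $\epsilon$. The likelihood $p$ is typically exponentially small in the horizon, so its exponent dominates the cost. They also showed that their filter needs $\Omega(1/p)$ particles. They left open whether resampling or another method can do better, which leads to the following question.

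<p align="center"><b>What is the best power of 1/p that any planner can achieve?</b></p>

**Our Contribution.** Suppose the state in $\mathbb R^d$ is read by $k$ sensors with matrices $C_1,\dots,C_k$ and independent noises. The observation model of Du et al. is the case $k=1$. Put $C_0=I$ and
$$\kappa=\min_{\{0\}\ne V\subseteq\mathbb Q^d}\ \frac{\sum_{j=0}^k\dim C_jV}{\dim V},\tag{1}$$
where $V$ ranges over subspaces. For discrete noise we prove a lower bound for all planners and give an algorithm that matches it, up to a constant, in both $\epsilon$ and $p$.

| Sensors | $\kappa$ | Optimal cost when $p\le\epsilon^{2\kappa-2}$ |
|---|---|---|
| jointly blind to some direction | $1$ | $1/(\epsilon^2p)$ |
| one injective sensor | $2$ | $1/(\epsilon\sqrt p)$ |
| $k\ge d$ scalar sensors in general position | $1+k/d$ | $(\epsilon^2p)^{-d/(d+k)}$ |
| $k$ injective sensors | $k+1$ | $(\epsilon^2p)^{-1/(k+1)}$ |

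The hard instance of Du et al. is discrete and lies in the second row, so the tightness of $1/p$ there is specific to their filter.

For observation noise with a density, we show that their exponent is optimal. In a scalar stable system with i.i.d. noise, every planner needs $p^{-1+o(1)}=e^{\Omega(T)}$ queries to avoid a loss linear in the horizon $T$. Resampling therefore cannot improve the worst-case exponent.

**Main Challenge and Analysis Overview.** With one injective sensor, the probability of a state path together with the data is a product $F_0F_1$ of a transition term and a sensor term. The path can be generated from either noise, and one of the two routes finds it with probability at least $\sqrt{F_0F_1}$. This explains the square root.

With several sensors, we combine samples from different noise sources. This produces too many candidate paths to evaluate, and the candidates are correlated. A discrete Brascamp–Lieb inequality lets us thin them to $O(N)$ paths while keeping the relative variance at $O(1/(pN^\kappa))$.

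The matching lower bound hides random signs on a lattice in a subspace attaining (1). For densities, the difficulty is that a stable system forgets. We use one rare disturbance whose vanishing trace is needed to interpret all later observations.

**Organization.** Section 2 gives the model and the algorithms. Section 3 states the results and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 lists open problems. The appendix contains the cited tools and the variance calculation.

### 1.1 Related Work

Bickel et al. (2008), Chatterjee and Diaconis (2018) and Du et al. (2021) prove lower bounds for specific sampling schemes. Golowich et al. (2026) prove a nearly logarithmic bound in the horizon for all myopic particle methods. Zhu and Lu (2026) prove exponential query bounds for sampling from a tree with arbitrary rewards on prefixes. Theirs is the closest result to our Theorem 3.6, which has to work with additive noise, a contracting scalar state and time-invariant laws. Our construction borrows the random tree codes of sequential decoding, whose search cost was studied by Jacobs and Berlekamp (1967).

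The ingredients of our algorithms are known. Thrun et al. (2000) propose particles from the sensor as well as from the dynamics, a form of multiple importance sampling (Veach and Guibas, 1995). Weighting distinct samples by inclusion probabilities is due to Horvitz and Thompson (1952), and Fearnhead and Clifford (2003) avoid duplicate particles in discrete filters. Kuntz et al. (2022) recombine samples of independent variables.

Our query model is that of Canonne and Rubinfeld (2014). Beretta and Tětek (2022) obtain a related rate, $\Theta(\sqrt n/\epsilon)$, for estimating a sum of $n$ weights. The discrete Brascamp–Lieb inequality is due to Bennett et al. (2010), with the sharp constant due to Christ et al. (2015). Inequalities of this type also govern sublinear subgraph counting (Assadi et al., 2019). To our knowledge, the rates proved here are new, both for planning and for estimating a posterior mean.

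## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $z_{1:t}=(z_1,\dots,z_t)$. Norms are Euclidean or operator norms unless marked otherwise. The symbol $c_k$ denotes a constant depending only on $k$, and $\asymp$ denotes equality up to constant factors.

**Problem Setup.** From a known $x_0$, the system evolves as
$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad o_t^j=C_jx_t+\zeta^j_t\quad(j\in[k]).$$
The matrices $C_1,\dots,C_k$ are rational and not all zero. All noise vectors are independent, and their laws may depend on $t$. We call the transition noise *source $0$* and the noise of sensor $j$ *source $j$*.

Following Du et al., we run all controllers on the same noise and split $x_t=\bar x_t+z_t$, where
$$\bar x_0=x_0,\quad \bar x_{t+1}=A\bar x_t+Bu_t,\qquad z_0=0,\quad z_{t+1}=Az_t+\xi_t .$$
A controller knows $\bar x_t$. Observing $o^j_t$ is therefore equivalent to observing $\bar o_t^j=C_jz_t+\zeta_t^j$, which does not depend on the actions.

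Let $m_t=\mathbb E[z_t\mid\bar o_{1:t}]$. Given a policy $g$, the *ideal process* plays $u_t^*=g(\bar x_t^*+m_t)$. The *gap* of another controller is
$$\big|r_T(x_{1:T},u_{0:T-1})-r_T(x^*_{1:T},u^*_{0:T-1})\big|,$$
where $r_T$ is the reward. Let $P_t$ be the probability, or the density, of the realized $\bar o_{1:t}$. Then $P=P_T$ is the likelihood in the bound of Du et al.

A *planner* is any causal randomized controller that knows everything except the noise laws. One *query* draws a sample from one noise law or evaluates its mass function or density at one point. Queries may be adaptive, and all other computation is free. This covers resampling, look-ahead and MCMC moves. A standard filter with $N$ particles makes $O(kNT)$ queries.

A planner is *$(\epsilon,p)$-accurate* for given noise laws if
$$\Pr[P\ge p\ \text{ and gap}>\epsilon]\le 1/10.$$
Our upper bounds hold conditionally on every noise realization with $P\ge p$. Our lower bounds hold against the weaker, unconditional requirement above.

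**Algorithms.** Suppose the noise is discrete, and fix $t$ and $\bar o_{1:t}$. A path $z=z_{1:t}$ implies a history for each source:
$$y_0(z)=(z_{s+1}-Az_s)_{0\le s<t},\qquad y_j(z)=(\bar o^j_s-C_jz_s)_{s\in[t]}.$$
Let $f_j$ be the mass function of the history of source $j$, and put $F_j(z)=f_j(y_j(z))$. For $M\subseteq\{0,\dots,k\}$ define
$$a_M=\prod_{j\notin M}F_j,\qquad q_M=\prod_{j\notin M}\big(1-e^{-NF_j}\big),\qquad \kappa_M=\max\{1,\kappa-|M|\}.$$
With $a=a_\emptyset$, Bayes' rule reads $P_t=\sum_za(z)$ and $m_t=\sum_za(z)z_t/P_t$.

Both algorithms below produce weights $w$ on paths. They set $\hat m_t=\sum_z w(z)z_t/\sum_z w(z)$ and play $g(\bar x_t+\hat m_t)$. If $t=0$ or all weights vanish, they use $\hat m_t=0$.

> **Algorithm 1 (any sensors).** At each time $t$:
>
> 1. For each source $j$, draw a $\mathrm{Poisson}(N)$ number of histories from $f_j$. Let $U_j$ be the set of distinct ones, and evaluate $f_j$ on $U_j$.
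> 2. Let $M(z)=\{j:y_j(z)\notin U_j\}$. List the paths with $|M(z)|<\kappa$.
> 3. Keep each listed path independently with probability $\pi_{M(z)}(z)$, where $\pi_M=\min\{1,Na_M^{1/\kappa_M}/q_M\}$. For kept paths, evaluate $F_j(z)$ for $j\in M(z)$.
> 4. Let $J(z)$ be the $\ell=\lceil\kappa\rceil-1$ sources with the smallest $F_j(z)$, with ties broken by index. Give a kept path with $M(z)\subseteq J(z)$ the weight
> $$w(z)=\frac{a(z)}{q_{J(z)}(z)\,\pi_{M(z)}(z)}.$$
> All other weights are zero.

By Lemma 3.7 below, step 2 amounts to solving one linear system for each tuple of sampled histories. It needs no queries.

Call a set $S$ of sources a *base* if it is minimal with $\bigcap_{j\in S}\ker C_j=\{0\}$. For example, $\{0\}$ is a base.

> **Algorithm 2 (one sensor, or scalar sensors).** For each base $S$, start a $\mathrm{Poisson}(N)$ number of particles. At each time, such a particle draws the noise of the sources in $S$ and solves for its next state. It is deleted if there is no solution. Each distinct path present receives the weight
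> $$w(z)=\frac{a(z)}{1-e^{-N\lambda(z)}},\qquad\lambda(z)=\sum_{S}\prod_{j\in S}F_j(z).$$

Unlike the filter of Du et al., these algorithms also sample the observation noise and evaluate the transition law.

## 3 Main Results

### 3.1 Regularity Assumptions

**Assumption 3.1.** The policy $g$ is $L_g$-Lipschitz. The reward is $1$-Lipschitz for the norm $\sum_t\|x_t\|+\sum_t\|u_t\|$.

**Assumption 3.2.** Every noise law has countable support, and $\|\xi_t\|\le1$.

There is no bound on the size of the supports. A remark in Section 3.4 extends the upper bound to sub-Gaussian transition noise.

### 3.2 Main Result for Discrete Noise

Let $Q^*(\epsilon,p)$ be the least $Q$ with the following property. For every $1$-Lipschitz policy and reward, some planner making at most $Q$ queries is $(\epsilon,p)$-accurate for all noise laws satisfying Assumption 3.2. Define
$$N_\kappa(\epsilon,p)=\min\big\{(\epsilon^2p)^{-1/\kappa},(\epsilon p)^{-2/(2\kappa-1)}\big\},\qquad \Psi(N,p)=\frac{\sqrt{\min\{pN^{-\kappa},N^{1-2\kappa}\}}}{p}.$$
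Thus $\Psi(N,p)\le\epsilon$ exactly when $N\ge N_\kappa(\epsilon,p)$.

**Theorem 3.3.** *Fix any $A,B,C_1,\dots,C_k$ and $T\ge2$. For all sufficiently small $\epsilon$ and $p$,*
$$Q^*(\epsilon,p)\asymp N_\kappa(\epsilon,p),$$
*with constants independent of $\epsilon$ and $p$.*

The theorem holds for each system separately, and the exponents depend only on the sensors. The first term of $N_\kappa$ is the smaller one when $p\le\epsilon^{2\kappa-2}$.

To make the dependence on the dynamics explicit, let
$$D=\sum_{s<T}\|A\|^s,\qquad \Gamma=\sum_{s<T}(\|A\|+\|B\|L_g)^s,\qquad\Delta_T=DL_g\big(1+(1+L_g)\|B\|\Gamma\big).$$

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, let $N\ge1$ and condition on any realization of the system noise. Algorithm 1 makes at most $c_kNT^2$ queries in expectation. If $P\ge p$, then*
$$\mathbb E[\mathrm{gap}]\le c_k\,T\Delta_T\,\Psi(N,p).$$
*If $k=1$ or all sensors are scalar, Algorithm 2 satisfies the same bound with at most $c_kN$ particles and $c_kNT$ queries in expectation.*

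Apart from sorting to find duplicates, Algorithm 2 takes time linear in the number of particles. For stable systems, Markov's inequality gives the following consequence.

**Corollary 3.5.** *In the setting of Theorem 3.4, suppose that $k=1$, that $C_1$ is injective, and that $\|A\|+\|B\|L_g<1$. Then $O(T/(\epsilon\sqrt p))$ particles suffice for $(\epsilon,p)$-accuracy.*

### 3.3 Main Result for Continuous Observation Noise

A density changes with the units of measurement, so $p$ needs a normalization. We require the observation noise density to be at most $1$, as the concentration argument of Du et al. does. Consider the scalar system
$$x_{t+1}=\tfrac13x_t+u_t+\xi_t,\qquad o_t=T^{-2}x_t+\zeta_t,\qquad g(y)=-\tfrac13y,\qquad r_T=-\sum_{t>3T/4}|x_t|,\tag{2}$$
with $x_0=0$ and i.i.d. noises $\xi_t\sim\mu$, $\zeta_t\sim\eta$.

**Theorem 3.6.** *Fix $\gamma\in(0,1)$. For every large $T$ divisible by $4$, there are a law $\mu$ on $[-2,2]$, a finite family of densities $\eta\le1$, and a number $p=e^{-\Theta(T)}$ with the following property. For every planner that knows $\mu$ and makes at most $p^{-(1-\gamma)}$ queries, there is an $\eta$ in the family such that, with probability at least $1/6$, we have $P\ge p$ and the planner's reward is at least $T/100$ below the ideal reward.*

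System (2) satisfies the stability conditions of Du et al. Their bound for such systems is polynomial in $T$ and linear in $1/p$. Theorem 3.6 shows that no method can lower the power of $1/p$, although the sensor is injective.

### 3.4 Proof of the Upper Bounds

We first bound the number of paths that matter.

**Lemma 3.7.** *If $|M|<\kappa$, then $z$ is determined by $(y_j(z))_{j\notin M}$, and $\sum_za_M(z)^{1/\kappa_M}\le1$.*

*Proof.* By (1), every nonzero $V$ satisfies
$$\sum_{j\notin M}\dim C_jV\ge(\kappa-|M|)\dim V>0.$$
Hence the $C_j$ with $j\notin M$ have trivial common kernel. This proves the first claim. It also shows that the sum is at least $\dim V$, and therefore at least $\kappa_M\dim V$.

Lemma A.1 now applies to these maps with exponent $1/\kappa_M$. Applying it to one block at a time extends it to $(\mathbb Q^d)^n$, with each $C_j$ acting blockwise. Any finite set of real paths embeds in such a space: expand the coordinates in a basis of their $\mathbb Q$-span, and use that $C_j$ is rational. Finally, $F_j(z)=\psi_j(C_jz_1,\dots,C_jz_t)$ for a nonnegative function $\psi_j$ with sum at most $1$. Every finite partial sum of $\sum_z a_M(z)^{1/\kappa_M}$ is thus at most $1$. ∎

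The next lemma is proved in Appendix B. For a vector-valued function $h$ on paths, let $Z(h)=\sum_zw(z)h(z)$.

**Lemma 3.8 (Variance).** *In each case of Theorem 3.4, if $\|h\|\le1$ wherever $a>0$, then*
$$\mathbb E\Big\|Z(h)-\sum_za(z)h(z)\Big\|^2\le c_k\min\{P_tN^{-\kappa},N^{1-2\kappa}\}.$$

*Proof of Theorem 3.4.* We first count queries. A history $y$ lies in $U_j$ with probability $1-e^{-Nf_j(y)}$, independently over all $j$ and $y$. So $\Pr[M(z)=M]\le q_M(z)$. By Lemma 3.7, the expected number of paths kept by Algorithm 1 is at most
$$\sum_{|M|<\kappa}\sum_zq_M\pi_M\le N\sum_{|M|<\kappa}\sum_za_M^{1/\kappa_M}\le2^{k+1}N.$$
Each sampled history and each kept path costs $O(kt)$ queries. Algorithm 2 uses $O(k)$ queries per particle and step.

Next we bound $e_t=\|\hat m_t-m_t\|$. Paths with $a>0$ have $\|z_t\|\le D$, so $e_t\le2D$. Take $h(z)=z_t-m_t$. Then $\sum_z ah=0$ and $Z(h)=Z(1)(\hat m_t-m_t)$, which gives
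$$e_t\le\frac{\|Z(h)\|}{P_t}+2D\Big|1-\frac{Z(1)}{P_t}\Big|.$$
Since $P_t\ge P\ge p$, Lemma 3.8 yields $\mathbb Ee_t\le c_kD\,\Psi(N,p)$.

Finally we propagate the errors, as Du et al. do. Let $\delta_t=\|x_t-x_t^*\|=\|\bar x_t-\bar x^*_t\|$. Then
$$\|u_t-u_t^*\|\le L_g(\delta_t+e_t),\qquad \delta_{t+1}\le(\|A\|+\|B\|L_g)\delta_t+\|B\|L_ge_t .$$
Hence $\sum_{t\le T}\delta_t\le\|B\|L_g\Gamma\sum_{t<T}e_t$, and the gap is at most $(\Delta_T/D)\sum_{t<T}e_t$. ∎

For the upper bound in Theorem 3.3, choose $N=O(N_\kappa(\epsilon,p))$ so that the expected gap is at most $\epsilon/20$. Stop querying at $20$ times the bound on the expected number of queries. By Markov's inequality, each of the two failures has probability at most $1/20$.

*Remark.* For unbounded transition noise, average $z_t\mathbf 1\{\|z_t\|\le D\}$ in place of $z_t$, for a chosen $D$. This adds at most $\mathbb E[\|z_t\|;\|z_t\|>D]/p$ to $e_t$. For centered sub-Gaussian noise in a fixed system, $D=O(\sqrt{\log(1/(\epsilon p))})$ suffices, so only a logarithmic factor is lost.

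## 4 Lower Bounds

### 4.1 Discrete Noise

We prove the lower bound in Theorem 3.3. All constants in this subsection depend only on the sensor matrices.

**Geometry.** Let $V$ attain (1), and put
$$v=\dim V,\qquad v_j=\dim C_jV,\qquad n=\sum_{j\ge1}v_j=(\kappa-1)v.$$
Let the columns of $\Phi$ be a rational basis of $V$. Choosing a basis of the lattice $C_j\Phi\mathbb Z^v$ gives $C_j\Phi=\Phi_j\Lambda_j$. Here $\Phi_j$ is rational and injective, and $\Lambda_j$ is an integer $v_j\times v$ matrix of rank $v_j$.

Choose a nonzero $e\in\mathbb Z^v$ with $\Lambda_je\ne0$ whenever $v_j>0$, and put $\theta=\Phi e/\|\Phi e\|$. After multiplying $e$ by a large integer, there is an integer $R$ such that all $x\in e+[0,1]^v$ satisfy
$$\langle\theta,\Phi x\rangle\ge1,\qquad\|\Phi x\|\le R/2,\qquad 2<\|\Lambda_jx\|_\infty\le R-1\ \text{ if }v_j>0.\tag{3}$$

The policy outputs $\langle\theta,y\rangle$ in the first action coordinate and zero elsewhere. The reward is the first coordinate of $u_1$. The gap is then the planner's error in predicting $\langle\theta,m_1\rangle$, up to a known shift of the prediction.

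**Noise laws.** Take integers $1\le H_0\le H$ and $W\ge1$. Put $K=H^v$, $\rho=1/(RH)$ and $\beta=1/(4k+4)$. Call the $K$ points of $He+\{0,\dots,H-1\}^v$ *slots*.

Let $\omega$ be an irrational multiple of a rational vector that some sensor does not annihilate, scaled so that $W\|\omega\|\le1/2$. Give each slot $x$ an independent uniform *label* $(\sigma_x,\tau_x)\in\{\pm1\}\times[W]$. All noises are zero except the following.

- With probability $1-\beta$, $\xi_0=i\omega$ for a uniform $i\in[W]$. Otherwise, $\xi_0=\sigma_x\rho\Phi x+\tau_x\omega$ for a uniform slot $x$.
- For each sensor, $\zeta_1^j=\rho\Phi_jn_j$. With probability $1-\beta$, $n_j$ is uniform on the small box $\{-H_0,\dots,H_0\}^{v_j}$. Otherwise it is uniform on the large box $\{-RH,\dots,RH\}^{v_j}$.

By (3), $\|\xi_0\|\le1$. We reveal everything to the planner except the labels. A point $\sigma\rho\Phi x+\tau\omega$ determines $(\sigma,x,\tau)$ and differs from every $i\omega$. So every query, of either kind, can be answered by reading at most one label.

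**Lemma 4.1.** *Let $L=K/W\ge64$. There is a number $\alpha_0\asymp1/(WH_0^n)$ such that, for every planner making at most $K/2$ queries, with probability at least $3/16$,*
$$P\ge\alpha_0\qquad\text{and}\qquad \mathrm{gap}\ge c\,K^{-\kappa}\sqrt L/\alpha_0 .$$

*Proof.* With probability at least $3/4$, all $k+1$ noises come from their first components. Condition on this event and on $i,n_1,\dots,n_k$. These are independent of the labels, and
$$\bar o^j_1=\rho\Phi_jn_j+iC_j\omega .$$
Sensor noise values are rational. An atom of $\xi_0$ can therefore explain the observation only if its coefficient of $\omega$ equals $i$.

The true atom $i\omega$ contributes
$$\alpha_0=\frac{1-\beta}{W}\prod_{j\ge1}\Big(\frac{1-\beta}{(2H_0+1)^{v_j}}+\frac{\beta}{(2RH+1)^{v_j}}\Big)\asymp\frac1{WH_0^n}$$
to $P_1$. This is also the probability of the realized noise values, so $P\ge\alpha_0$.

Call a slot $x$ a *hit* if $\tau_x=i$. A hit explains the observation with sensor indices $n_j-\sigma_x\Lambda_jx$. When $v_j>0$, (3) places this index inside the large box and outside the small one. Every hit therefore contributes the same amount,
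$$\alpha_1=\frac\beta K\prod_{j\ge 1:\,v_j>0}\frac{\beta}{(2RH+1)^{v_j}}\asymp K^{-\kappa}.$$
Note that $L\alpha_1\asymp1/(WH^n)=O(\alpha_0)$. If there are $Y$ hits, then
$$m_1=i\omega+\frac{\alpha_1}{\alpha_0+Y\alpha_1}\sum_{x\text{ a hit}}\sigma_x\rho\Phi x.\tag{4}$$

Given the planner's coins and the labels it has read before choosing $u_1$, at least $K/2$ labels remain independent and uniform. By Chebyshev's inequality, fewer than $L/4$ of them are hits with probability at most $8/L$. Also, $Y>2L$ has probability at most $1/L$. With probability at least $1/2$, neither event occurs.

Condition further on all the $\tau_x$. The unread signs are still independent and uniform, and $\langle\theta,\rho\Phi x\rangle\ge1/R$ for every slot. By Lemma A.2, the $\theta$-component of the sum in (4) lies in any given open interval of length $2/R$ with probability at most $2/\sqrt L$.

A closed interval of radius $\sqrt L/(8R)$ is covered by at most $\sqrt L/8+1\le\sqrt L/4$ such intervals. With conditional probability at least $1/2$, the gap therefore exceeds
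$$\frac{\alpha_1\sqrt L}{8R(\alpha_0+2L\alpha_1)}\ge c\,K^{-\kappa}\sqrt L/\alpha_0 .$$
The three probabilities multiply to $3/16$. ∎

*Proof of the lower bound in Theorem 3.3.* Fix $c_0\le1$ with $\alpha_0\ge c_0/(WH_0^n)$ for all parameter choices, and suppose $p\le c_0$. Let $c_1\in(0,1)$ be a small constant. Take the largest $H$ with $K=H^v\le c_1N_\kappa(\epsilon,p)$, and choose the other parameters as follows.

- If $c_0/p\ge H^n$, put $H_0=H$ and $W=\lfloor c_0/(pH^n)\rfloor$.
- Otherwise $n>0$. Put $W=1$ and $H_0=\lfloor(c_0/p)^{1/n}\rfloor$.

In both cases $p\le\alpha_0=O(p)$ and $L\asymp\min\{pK^\kappa,K\}$, with constants independent of $c_1$. The gap in Lemma 4.1 is thus at least a constant times
$$\Psi(K,p)\ge c_1^{-1/2}\epsilon.$$
Fix $c_1$ so that this gap exceeds $\epsilon$.

It remains to check that $L\ge64$. We have $N_\kappa\ge\epsilon^{-2/(2\kappa-1)}$ and $pN_\kappa^\kappa\ge1/\epsilon$. For small $\epsilon$ we also have $K\ge2^{-v}c_1N_\kappa$, so $L\to\infty$ as $\epsilon\to0$, uniformly in $p$.

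Averaging over the labels gives a fixed instance on which the planner fails with probability at least $3/16>1/10$. Hence $Q^*>K/2=\Omega(N_\kappa)$. ∎

### 4.2 Continuous Observation Noise

We now prove Theorem 3.6. Put $n=T/4$. Fix an integer $b\ge2\cdot10^5$ with $(81b/4)^{1-\gamma}<b/4$, and let
$$K=\lfloor(b/4)^n/T\rfloor,\qquad p=e^{-1}(81b/4)^{-n}.$$
The query budget $Q=p^{-(1-\gamma)}$ is then $o(K)$ as $T\to\infty$.

**Transition noise.** Choose $v_1,\dots,v_K\in(0,1)$ so that $1,v_1,\dots,v_K$ are linearly independent over $\mathbb Q$. Let $\xi_t=\sigma_t+\nu_t$, where $\sigma_t$ is uniform on $\{-1,0,1\}$. Independently, $\nu_t=0$ with probability $1-1/T$, and otherwise $\nu_t$ is a uniformly chosen $v_i$. Call a nonzero $\nu_t$ a *key*.

We have $|z_t|\le3$. Distinct histories of length $t$ give distinct values of $z_t$, because the ternary expansions of the coefficients of $1,v_1,\dots,v_K$ recover the history.

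**Observation noise.** Divide $[0,b)$ into $G$ equal intervals, called *groups*, and divide each group into $b$ equal cells. A *table* $\chi\in[b]^G$ selects one cell in each group. Let $\eta_\chi$ be the indicator of the selected cells, which is a probability density. Each query can be answered by reading at most one entry of $\chi$. We draw $\chi$ uniformly.

No single observation is very informative. Since $\bar o_t$ lies in an interval of length $b+1$, we have $\Pr[P_t/P_{t-1}<\delta]\le(b+1)\delta$ for all $\delta>0$.

**A reference experiment.** Consider the points $\bar o_t-z/T^2$, over all $t\in[T]$ and all possible values $z$ of $z_t$. Let $\mathcal G$ be the set of sequences $\bar o\in[0,b)^T$ for which these points lie in $[0,b)$ and in pairwise distinct groups.

For uniform $\bar o$, the points are almost surely distinct, and one of them leaves $[0,b)$ with probability at most $6/(bT)$. There are finitely many points, so we can choose $G$ large enough that $\Pr[\mathcal G]\ge1-1/T$.

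In the reference experiment, draw $\xi$, a uniform $\bar o\in[0,b)^T$ and a uniform table $\chi^\circ$ independently. If $\bar o\in\mathcal G$, form $\chi$ from $\chi^\circ$ by *planting*: for each $t$, select the cell containing $\bar o_t-z_t/T^2$.

On $\mathcal G$, the triple $(\xi,\bar o,\chi)$ has the same density in the real and reference experiments, namely
$$b^{-G}\prod_{t<T}\mu(\xi_t)\prod_{t\in[T]}\eta_\chi(\bar o_t-z_t/T^2).$$
It therefore suffices to work in the reference experiment with a fixed $\bar o\in\mathcal G$. We compute $m_t$ and $P$ from $(\chi,\bar o)$ by the same formulas as in the real experiment.

Let $\mathcal E$ be the event that there is exactly one key and that its index is below $2n$. Then
$$\Pr[\mathcal E]=\tfrac12(1-1/T)^{T-1}\ge1/(2e).$$
On $\mathcal E$, the true history alone gives $P\ge3^{-T}/(eKT)\ge p$. Call $-r_T$ the *cost*.

**Lemma 4.2.** *Given $\mathcal E$, the ideal cost is at most $(2/3+1/54+o(1))n$ with probability at least $1-1728/b-o(1)$.*

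*Proof.* Fix $\xi\in\mathcal E$ and $t\ge3n$. The posterior is the prior restricted to the histories whose points all lie in selected cells. Let $R_t$ be the prior mass of the false histories of this kind, divided by the prior mass of the true history.

A history that first differs from the truth at index $t-j$ meets $j$ distinct unplanted groups. It survives with probability $b^{-j}$. The total prior mass of these histories, relative to the truth, is at most $\prod_{s=t-j}^{t-1}\mu(\xi_s)^{-1}$.

This product is at most $4^j$ if the last $j$ steps contain no key, and at most $KT4^j$ otherwise. The second case requires $j>n$. Hence
$$\mathbb ER_t\le\sum_{j\ge1}(4/b)^j+KT\sum_{j>n}(4/b)^j\le16/b .$$

We have $|m_t-z_t|\le6R_t$ and $x^*_{t+1}=\sigma_t+(z_t-m_t)/3$. The ideal cost is therefore at most $\sum_{t=3n}^{T-1}(|\sigma_t|+2R_t)$. By the law of large numbers, the first part is $(2/3+o(1))n$ with probability $1-o(1)$. By Markov's inequality, the second exceeds $n/54$ with probability at most $1728/b$. ∎

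**Lemma 4.3.** *Given $\mathcal E$, the planner's cost is at least $(20/27-o(1))n$ with probability $1-o(1)$.*

*Proof.* Let $\tau$ be the index of the key. Consider a second run of the planner, with the same coins and the same $\bar o$, on the table planted only at times $t\le\tau$. This run is determined by the coins, $\chi^\circ$, $\tau$ and $\sigma_{0:\tau-1}$.

The two runs agree unless the second reads a group planted at a time $t>\tau$. On $\mathcal G$, each group corresponds to at most one pair of a time and a history. So it can be such a planted group for at most one value of $\nu_\tau$. This value is uniform among $K$ possibilities and independent of the second run. The runs therefore differ with probability at most $Q/K=o(1)$.

Now condition on the coins, $\chi^\circ$, $\nu$ and $\sigma_{0:2n-1}$. The actions of the second run are fixed, and the remaining $\sigma_t$ are independent and uniform. For $t\ge3n$, the state $x_{t+1}$ under these actions is $\sigma_t+\sigma_{t-1}/3$ plus an independent term. Symmetry and convexity give
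$$\mathbb E|x_{t+1}|\ge\mathbb E|\sigma_t+\sigma_{t-1}/3|=20/27 .$$
Changing one $\sigma_s$ changes the cost by at most $3$. By the Efron–Stein inequality, the cost has variance $O(n)$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 3.6.* The costs in Lemmas 4.2 and 4.3 differ by at least $(1/18-o(1))n\ge T/100$. The events $\mathcal G$ and $\mathcal E$ and both cost bounds hold together with probability at least
$$\frac1{2e}\Big(1-\frac{1728}b\Big)-o(1)>\frac16 .$$
The same bound holds in the real experiment. Averaging over $\chi$ gives the required density. ∎

## 5 Conclusion

The best power of the inverse likelihood is $1/\kappa$ for discrete noise. It is $1$ when the observation noise may have an arbitrary bounded density. Two questions remain open.

**Running Time.** Algorithm 1 makes the optimal number of queries, but listing its candidates takes time polynomial in $N$. Algorithm 2 takes nearly linear time for one sensor or for scalar sensors. We do not know whether nearly linear time is possible for every arrangement of vector sensors.

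**Structured Noise.** The lower bound in Theorem 3.3 uses noise laws that change with time, and Theorem 3.6 uses very rough densities. The optimal rate for time-invariant discrete noise, including its dependence on $T$, is not determined here.

## References

- S. Assadi, M. Kapralov, S. Khanna. A simple sublinear-time algorithm for counting arbitrary subgraphs via edge sampling. *ITCS*, 2019.
- J. Bennett, A. Carbery, M. Christ, T. Tao. Finite bounds for Hölder–Brascamp–Lieb multilinear inequalities. *Math. Res. Lett.*, 2010.
- L. Beretta, J. Tětek. Better sum estimation via weighted sampling. *SODA*, 2022.
- P. Bickel, B. Li, T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.
- C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
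- M. Christ, J. Demmel, N. Knight, T. Scanlon, K. Yelick. On Hölder–Brascamp–Lieb inequalities for torsion-free discrete Abelian groups. arXiv:1510.04190, 2015.
- S. S. Du, W. Hu, Z. Li, R. Shen, Z. Song, J. Wu. When is particle filtering efficient for planning in partially observed linear dynamical systems? *UAI*, 2021. arXiv:2006.05975.
- J. Edmonds. Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards*, 1965.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- P. Fearnhead, P. Clifford. On-line inference for hidden Markov models via particle filters. *JRSS B*, 2003.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.
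- I. Jacobs, E. Berlekamp. A lower bound to the distribution of computation for sequential decoding. *IEEE Trans. Inf. Theory*, 1967.
- J. Kuntz, F. Crucinio, A. Johansen. Product-form estimators: Exploiting independence to scale up Monte Carlo. *Stat. Comput.*, 2022.
- S. Thrun, D. Fox, W. Burgard. Monte Carlo localization with mixture proposal distribution. *AAAI*, 2000.
- E. Veach, L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## Appendix A: Tools

**Lemma A.1** (Christ et al., 2015, Theorem 2.5). *Let $C_j$ be finitely many linear maps on $\mathbb Q^d$, and let $s\in(0,1]$. Suppose $\dim V\le s\sum_j\dim C_jV$ for every subspace $V$. Then all nonnegative summable functions $\psi_j$ satisfy*
$$\sum_{x\in\mathbb Q^d}\prod_j\psi_j(C_jx)^s\le\prod_j\Big(\sum_y\psi_j(y)\Big)^s.$$

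**Lemma A.2** (Erdős, 1945). *Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and let $\alpha_i\ge\alpha>0$. Then $\sum_i\sigma_i\alpha_i$ lies in a given open interval of length $2\alpha$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$.*

**Lemma A.3** (Edmonds, 1965). *A finite family $E$ of vectors spanning $\mathbb Q^d$ contains $n$ disjoint bases if and only if $|E\setminus F|\ge n(d-\operatorname{rank}F)$ for every $F\subseteq E$.*

## Appendix B: Proof of Lemma 3.8

All sums run over paths with $a(z)>0$.

### B.1 Algorithm 1

Averaging over step 3 gives
$$\mathbb E[Z(h)\mid U]=\sum_za(z)h(z)X(z),\qquad X(z)=\prod_{j\notin J(z)}\frac{\mathbf 1\{y_j(z)\in U_j\}}{1-e^{-NF_j(z)}} .$$
Since $\mathbb EX(z)=1$, the estimator is unbiased. We bound the two terms in the law of total variance.

**Variance from thinning.** We have $\Pr[M(z)=M]=q_M\prod_{j\in M}e^{-NF_j}$. Also $q_M\le q_{J(z)}$ when $M\subseteq J(z)$. The expected conditional variance is therefore at most
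$$\sum_z\ \sum_{M\subseteq J(z):\,\pi_M<1}\frac{\Pr[M(z)=M]\,a^2}{q_{J(z)}^2\,\pi_M}\ \le\ \sum_z\ \sum_{M\subseteq J(z):\,\pi_M<1}\frac{a^2\prod_{j\in M}e^{-NF_j}}{N\,a_M^{1/\kappa_M}} .$$

Consider one summand on the right, and put $\varrho=a_M^{1/\kappa_M}$. The condition $\pi_M<1$ forces $\varrho<1/N$. Moreover,
$$a=\varrho^{\kappa_M}\prod_{j\in M}F_j,\qquad \kappa_M\ge1,\qquad |M|+\kappa_M\ge\kappa.$$
Using $Fe^{-NF}\le1/N$, the summand is at most
$$a\,N^{-|M|}\varrho^{\kappa_M-1}/N\le aN^{-\kappa}.$$
Using $F^2e^{-NF}\le1/N^2$, it is also at most
$$N^{-2|M|}\varrho^{2\kappa_M-1}/N\le\varrho N^{1-2\kappa}.$$
Now $\sum_za=P_t$, and $\sum_z\varrho\le1$ for each $M$ by Lemma 3.7. The total is at most $2^{k+1}\min\{P_tN^{-\kappa},N^{1-2\kappa}\}$.

**Variance from the sampled histories.** Let $I(z,z')$ be the set of sources $j\notin J(z)\cup J(z')$ with $y_j(z)=y_j(z')$. Independence of the membership indicators gives
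$$\operatorname{Cov}(X(z),X(z'))=\prod_{j\in I(z,z')}\frac1{1-e^{-NF_j(z)}}-1=\sum_{\emptyset\ne I\subseteq I(z,z')}\ \prod_{j\in I}\frac1{e^{NF_j(z)}-1}.$$

For a tuple of histories $y=(y_j)_{j\in I}$, let $s_I(y)$ be the sum of $a(z)$ over the paths with $J(z)\cap I=\emptyset$ and $y_j(z)=y_j$ for all $j\in I$. The covariances are nonnegative and $\|h\|\le1$. So the variance of $\mathbb E[Z(h)\mid U]$ is at most
$$\sum_{I\ne\emptyset}\sum_y s_I(y)^2\prod_{j\in I}\frac1{e^{Nf_j(y_j)}-1}.\tag{5}$$

Fix $I$ and some $i\in I$. Put $\varphi=f_i(y_i)$ and $f_I(y)=\prod_{j\in I}f_j(y_j)$. Among the paths counted by $s_I(y)$, consider those with a fixed value $J$ of $J(z)$. Each of the $\ell$ factors $F_j$ with $j\in J$ is at most $\varphi$.

By Lemma 3.7, these paths have distinct tuples of histories for the sources outside $I\cup J$. The product of the remaining factors therefore sums to at most $1$. Summing over $J$ gives
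$$s_I(y)\le2^{k+1}\varphi^\ell f_I(y).\tag{6}$$

For every integer $m\ge0$ we have $x^{m+1}/(e^x-1)\le(m+1)!$. Since $N\ge1$, it follows that
$$\varphi^mf_I(y)\prod_{j\in I}\frac1{e^{Nf_j(y_j)}-1}\le(m+1)!\,N^{-(m+1)}.\tag{7}$$

Apply (6) to one factor $s_I$ in (5), then use (7) with $m=\ell$ and $\sum_ys_I(y)\le P_t$. This bounds (5) by $c_kP_tN^{-(\ell+1)}$.

Alternatively, apply (6) to both factors, then use (7) with $m=2\ell$ and $\sum_yf_I(y)=1$. This bounds (5) by $c_kN^{-(2\ell+1)}$. Since $\ell+1\ge\kappa$, the lemma follows for Algorithm 1. ∎

### B.2 Algorithm 2

We first find a random base $S$ that contains each source with probability at most $1/\kappa$. If $\kappa=1$, take $S=\{0\}$. If $k=1$ and $\kappa=2$, choose $\{0\}$ or $\{1\}$ uniformly.

For scalar sensors with $\kappa>1$, write $\kappa-1=n/m$ with positive integers $n,m$. The common kernel of a set $F$ of sensor rows has dimension $d-\operatorname{rank}F$, and only rows outside $F$ can be nonzero on it. Hence (1) gives
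$$k-|F|\ge(\kappa-1)(d-\operatorname{rank}F).$$
By Lemma A.3, the family with $m$ copies of each row contains $n$ disjoint bases. A uniformly chosen one contains a given row with probability at most $m/n=1/(\kappa-1)$. Use this base with probability $1-1/\kappa$, and use $\{0\}$ otherwise.

A maximum is at least a weighted geometric mean, and $F_j\le1$. Therefore
$$\lambda(z)\ge\max_S\prod_{j\in S}F_j(z)\ge\prod_jF_j(z)^{\Pr[j\in S]}\ge a(z)^{1/\kappa}.$$

The numbers of particles on distinct paths are independent Poisson variables with means $N\lambda(z)$. So $Z(h)$ is unbiased. With $x=Na^{1/\kappa}$, its variance is at most
$$\sum_z\frac{a^2}{e^{x}-1}=N^{-\kappa}\sum_za\,\frac{x^\kappa}{e^x-1}=N^{1-2\kappa}\sum_za^{1/\kappa}\frac{x^{2\kappa-1}}{e^x-1}.$$
The last two fractions are at most $c_k$, because $1\le\kappa\le k+1$. Finally, $\sum_za=P_t$, and $\sum_za^{1/\kappa}\le1$ by Lemma 3.7. ∎
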